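# How Long Must an AutoSGD Episode Be? Divergence and a Square-Root Law on Noiseless Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoSGD tunes stochastic gradient descent (SGD) by running three learning rates for an episode and comparing their losses on held-out samples. Its convergence theory assumes a cap on the learning rate that the algorithm cannot enforce. We study the uncapped algorithm on noiseless isotropic least squares. With the recommended decision process, no numerical floor, and episodes of length $M$, it diverges almost surely once the dimension exceeds a constant times $M^2$. More generally, consider any decision process that sees only the current episode's losses, up to scale, and must handle all dimensions up to $D$. We prove that it is slower than tuned SGD by a factor of order $\sqrt D/M$, up to logarithms, and we construct a process that attains this factor.

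## 1 Introduction

A natural way to choose the learning rate of SGD is to try neighbouring values and keep one that does well on fresh data. AutoSGD, introduced by Surjanovic, Bouchard-Côté and Campbell [SBC25a], automates this. In each episode it runs SGD at half, once and twice the current rate. A decision process then keeps one of the three runs, or discards all of them and lowers the rate.

The convergence theorem of [SBC25a] concerns an abstract decision process that never raises the learning rate above an inverse smoothness constant. The authors point out that their recommended process has no such cap, and they expect the difference to be harmless. They leave the study of other decision processes, and of the total number of SGD steps, to future work.

In this work we show that removing the cap has a price, and we determine it up to logarithms on one simple problem. The problem has condition number one, its sample losses are convex and share a minimizer, and every learning rate in $(0,2)$ decreases the objective at every step. Nevertheless, in high dimension the recommended process diverges from every initial learning rate (Theorem 4.1). A different test cannot fully repair this. In a broad class of decision processes, episodes of length $M$ force a slowdown of about $\sqrt D/M$ over dimensions up to $D$ (Theorem 4.2 and Corollary 4.3). This bound is attained (Theorem 4.4).

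**Related work.** With exact function values and gradients, the three-rate comparison needs no cap and matches tuned gradient descent up to a constant on smooth strongly convex functions [SBC25b]. Plakhov and Cruz [PC05] study a capped multiplicative rule under additive noise in one dimension. Depending on its two factors, it either fails to converge or converges to a possibly wrong point. We share their view of the log learning rate as a random walk. Pesme, Dieuleveut and Flammarion [PDF20] show that Pflug's stationarity diagnostic is too noisy to work on quadratics. In our problem the gradient noise vanishes at the optimum, so no decay of the learning rate is needed.

Line searches that reuse the gradient sample converge linearly on strongly convex interpolation problems [Vas+19]. Zhang et al. [Zha+26] give a counterexample for in-sample feedback, and prove convergence for out-of-sample feedback with capped step sizes and large batches. Collins-Woodfin et al. [Col+24] show that an idealized exact line search can be slow on anisotropic least squares. Our lower bound instead comes from the sampling error in held-out feedback.

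The scale $\sqrt d$ is the known sample size for detecting signal in isotropic regression [VV10, KV18]. A bound for a single test does not settle our question, because AutoSGD performs infinitely many tests and can accumulate evidence in its learning rate. The setting is closer to testing with finite memory [HC70], where acting only on rare observations can help. Our proof must rule out that strategy. We know of no earlier divergence result for AutoSGD, or lower bound on its episode length.

## 2 Setup

Let $d\ge6$, let $a$ be uniform on the unit sphere of $\mathbb R^d$, and set
$$f(x,a)=\tfrac12(a^\top x)^2,\qquad f(x)=\mathbb E f(x,a)=\|x\|^2/(2d).$$
This is noiseless linear regression with the solution translated to the origin. SGD with learning rate one is the randomized Kaczmarz method [SV09]. Each of its steps lowers $\log f$ by between $1/d$ and $1/(d-3)$ in expectation, and no other learning rate does better (Appendix A).

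We use AutoSGD with its default factors $2$ and $1/2$. An episode starts from a state $(x,\gamma)$ with $x\neq0$. For each $\eta\in\{\gamma/2,\gamma,2\gamma\}$ it runs the *stream*
$$y_0^\eta=x,\qquad y^\eta_{j+1}=y^\eta_j-\eta\,a_ja_j^\top y^\eta_j .$$
Step $j$ also draws held-out samples $b_j^{(1)},b_j^{(2)}$. All samples are independent and uniform on the sphere. After $\tau\ge1$ steps the decision process makes one of four moves.

| Move | increase | stay | decrease | restart |
|---|---|---|---|---|
| Next state | $(y_\tau^{2\gamma},2\gamma)$ | $(y_\tau^{\gamma},\gamma)$ | $(y_\tau^{\gamma/2},\gamma/2)$ | $(x,\gamma/2)$ |

Write $(x_t,\gamma_t)$ for the state after $t$ episodes and $n_t$ for their total length.

**Definition 2.1.** A decision process is *$(R,B)$-competitive in dimension $d$* if, for all $x_0\ne0$, $\gamma_0>0$ and $t\ge0$,
$$\mathbb E\log\frac{f(x_t)}{f(x_0)}\le-\frac{\mathbb E\, n_t}{Rd}+B(\gamma_0+\gamma_0^{-1})^2 .$$

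Thus $R$ is the slowdown relative to tuned SGD. The last term is a generous allowance for recovering from a poor initial learning rate.

## 3 Decision processes

### 3.1 The Z-test

Fix $M\ge2$, $z^\star=1.96$ and a numerical floor $\epsilon\ge0$. For each stream put $\Delta_j^{(m)}=f(x,b_j^{(m)})-f(y_j^\eta,b_j^{(m)})$ and
$$Z^\eta=\frac N{\sqrt V},\qquad N=\sum_{j<M}\frac{\Delta_j^{(1)}+\Delta_j^{(2)}}2,\qquad V=\sum_{j<M}\max\Big\{\epsilon,\frac{(\Delta_j^{(1)}-\Delta_j^{(2)})^2}2\Big\}.$$
Call $\eta$ *admissible* if $Z^{\eta'}\ge-z^\star$ for every stream $\eta'\le\eta$. The Z-test keeps the largest admissible $\eta$ with $Z^\eta>z^\star$. If there is none, it keeps the largest admissible $\eta\le\gamma$. If there is none of these either, it restarts.

This is Algorithm 2 of [SBC25a], whose defaults are $M=30$ and $\epsilon=10^{-12}$. There $M$ is called a minimum sample size. However, every branch of that algorithm returns a move once $M$ samples are available, so $\tau=M$.

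### 3.2 Unit-free processes

**Definition 3.1.** A decision process is *unit-free of length $M$* if it has the following form.

1. At step $j$ it observes the losses of $x,y_j^{\gamma/2},y_j^\gamma,y_j^{2\gamma}$ on each of $a_j,b_j^{(1)},b_j^{(2)}$. After the streams advance, it either continues or makes a move. It moves after at most $M$ steps.
2. Its choices are measurable, possibly randomized, functions of the observations made so far in the current episode.
3. Its choices are unchanged if all these losses are multiplied by the same positive number.

The Z-test with $\epsilon=0$ is unit-free. Such a process is not told $\gamma$, whose numerical value depends on the units of the features. It is not told $d$ either, which can be viewed as the unknown rank of features in a larger space. It may be designed with knowledge of an upper bound $D$ on $d$.

### 3.3 A two-test process

The following unit-free process attains our lower bound. Its first test detects descent. Its second detects steps so short that they are safe in every dimension up to $D$. The universal constants $z,\kappa>0$ are chosen in Appendix D.

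> **Algorithm 1** (inputs $M\ge2$ and $D$). Run $M$ steps, and write $y_j=y_j^{2\gamma}$ and $b_j=b_j^{(1)}$. The episode *passes* if
> $$\sum_{j=1}^{M-1}\operatorname{sign}\big(f(x,b_j)-f(y_j,b_j)\big)\ge z\sqrt M\qquad\text{or}\qquad\bigg|\sqrt{\frac{f(y_1,b_1)}{f(x,b_1)}}-1\bigg|\le\frac\kappa{\sqrt D}.$$
> If it passes, increase or stay, each with probability $1/2$. Otherwise restart.

## 4 Theory

In this section we state the results. Proofs are deferred to the appendices.

### 4.1 The Z-test

**Theorem 4.1.** There is a universal constant $K$ such that the following holds for AutoSGD with the Z-test whenever $M\ge2$, $d\ge KM^2$, $\gamma_0>0$ and $x_0\ne0$.

(a) If $\epsilon=0$, then $t^{-1}\log f(x_t)\to\chi$ almost surely, for a constant $\chi=\chi(d,M,\gamma_0)>0$.

(b) If $\epsilon>0$, the same limit holds with a probability that tends to one as $\epsilon/\|x_0\|^4\to0$.

On this problem the moment assumption of [SBC25a, Appendix C.2] holds with smoothness constant $\alpha=1$. Their cap would therefore keep every accepted learning rate at most one, and $f(x_t)$ could never increase. Theorem 4.1 does not contradict their theorem. It shows that the theorem cannot be extended to the recommended process.

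The reason for the divergence is that, when $d\gg M^2$, the test can hardly tell $\gamma=1$ from a large constant. The learning rate then spends comparable time at each of these scales. A small $\gamma$ gains order $\gamma/d$ per step, while a large one loses order $\gamma^2/d$.

### 4.2 Unit-free processes

The next result says that even a very weak guarantee in a large dimension forces slow progress in a smaller one.

**Theorem 4.2.** There are universal constants $K,c>0$ with the following property. Let $H\ge D\ge d\ge KM^2\log^6H$. Suppose a unit-free process of length $M$ is $(H,H)$-competitive in dimension $D$ and $(R,H)$-competitive in dimension $d$. Then
$$R\ge c\sqrt{D/d}.$$

No assumption is made on the error probabilities of the process, or on how often it changes the learning rate.

**Corollary 4.3.** (a) If a unit-free process of length $M$ is $(R,B)$-competitive in every dimension $6\le d\le D$, with $B\ge1$, then for a universal $c>0$,
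$$R\ge c\max\Big\{1,\frac{\sqrt D}{M\log^3(BD)}\Big\}.$$
(b) For any $M$ and $k\geq1$, no single unit-free process of length $M$ is $(d^k,d^k)$-competitive in all sufficiently large dimensions $d$.

**Theorem 4.4.** There is a universal constant $K$ such that Algorithm 1 is $\big(K\max\{1,\sqrt D/M\},\,M\big)$-competitive in every dimension $6\le d\le D$.

Hence, for $2\le M\le B\le D^{O(1)}$, the best possible slowdown is $\max\{1,\sqrt D/M\}$ up to a factor $O(\log^3D)$. In particular, episodes of length about $\sqrt D$ are necessary and sufficient for a unit-free process to match tuned SGD.

## 5 Discussion

We have shown that short episodes of held-out comparisons cannot replace knowledge of a stable learning rate at constant cost. The restriction on what the process observes is essential. Re-evaluating the gradient sample after a step gives $f(y_1^\eta,a_0)/f(x,a_0)=(1-\eta)^2$, and these ratios reveal $\gamma$ at once. Processes that inspect gradient norms or carry statistics between episodes also lie outside Definition 3.1.

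Several questions remain. The constant in Theorem 4.1 comes from a limiting argument, so we do not locate the dimension at which the default $M=30$ first fails. We have not proved that the Z-test itself converges when $M\gg\sqrt d$. We have also not treated other grid spacings, or the variant that divides the learning rate by four on a restart. Finally, we do not know whether the logarithms in Corollary 4.3 are needed.

## A Common estimates

Fix a unit-free process of length $M$, and let $\ell$ be the change in $\log f$ over one episode. By rotation and scale invariance, the joint law of the move, $\tau$ and $\ell$, given the past, depends only on $\gamma$. We may therefore take $\|x\|=1$ within an episode.

It follows that $(\gamma_t)$ is a birth–death chain on the grid $\gamma_02^{\mathbb Z}$. Let $p(\gamma)$ and $q(\gamma)$ be its probabilities of doubling and halving. Let $\bar\ell(\gamma)=\mathbb E\ell$ and $\bar\tau(\gamma)=\mathbb E\tau$.

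For a fixed stream put $\beta_j=(a_j^\top y_j)^2/\|y_j\|^2$. Then
$$\|y_{j+1}\|^2=\big(1+\eta(\eta-2)\beta_j\big)\|y_j\|^2. \tag{1}$$
Each $\beta_j$ is independent of earlier samples and has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law. Thus
$$\mathbb E\beta=\frac1d,\qquad \mathbb E\beta^2\le\frac3{d^2},\qquad \mathbb E\frac\beta{1-\beta}=\frac1{d-3},\qquad \mathbb E\frac{\beta^2}{(1-\beta)^2}\le1 .$$
A coordinate of $a$ has density at most $\sqrt{d/2\pi}$, so $\mathbb P(\beta\le s/d)\le\sqrt s$. We also have
$$-\log\big(1+\eta(\eta-2)\beta\big)\le\min\{2\eta,1\}\frac\beta{1-\beta}. \tag{2}$$

**Lemma A.1.**

(a) Always $\ell\le M\log(1+4\gamma^2)$. Moreover, $\ell\ge0$ if $\gamma\ge4$, and $\ell\le0$ if $\gamma\le1$.

(b) $-\bar\ell(\gamma)\le\min\{14\gamma,6\}\,\bar\tau(\gamma)/d$. In particular, any $(R,B)$-competitive process has $R\ge1/6$.

(c) Let $c_0=1/1600$. For each stream, with probability at least $0.95$, at least half of $\beta_0,\dots,\beta_{M-1}$ exceed $c_0/d$.

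*Proof.* Part (a) follows from (1). For (b), sum (2) over $j<\tau$ and over all three streams. The event $\{j<\tau\}$ is independent of $\beta_j$, and $1/(d-3)\le2/d$. Part (c) is Markov's inequality for the number of $j$ with $\beta_j\le c_0/d$. ∎

Finally, write $\|v\|_2=(\mathbb E\|v\|^2)^{1/2}$. If each vector $v_i$ is determined by $a_0,\dots,a_{i-1}$, then for $j\le M$,
$$\Big\|\sum_{i<j}a_ia_i^\top v_i\Big\|_2\le\Big(\sqrt{M/d}+M/d\Big)\max_{i<j}\|v_i\|_2. \tag{3}$$
Indeed, the $i$th term has conditional mean $v_i/d$ and conditional second moment $\|v_i\|^2/d$, and the centred terms are orthogonal.

## B Divergence of the Z-test

We first show that the test is nearly blind at bounded learning rates. We then show that the learning rate is positive recurrent. Until the proof of part (b) we take $\epsilon=0$.

**Lemma B.1.** For every $\Gamma\ge8$ there is a $K$ such that, if $M\ge2$ and $d\ge KM^2$,
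$$p(\gamma)\ge\tfrac34q(2\gamma)\quad(0<\gamma\le2\Gamma),\qquad \bar\ell(\gamma)\ge\frac{c_0\gamma^2M}{128d}\quad(8\le\gamma\le2\Gamma).$$

*Proof.* Otherwise there is a sequence of counterexamples with $M^2/d\to0$. Passing to a subsequence, $M$ is constant or tends to infinity. We claim that, for any bounded sequence of learning rates, the three statistics converge jointly in law to $(Z,Z,Z)$. Here $Z$ is symmetric and atomless, $\mathbb P(Z>z^\star)>0$, and the law of $Z$ depends only on $\lim M$.

Fix a stream. Put $h=\sqrt{M/d}$, $u_j=x-y_j$, and
$$S_j=\sum_{i<j}a_ia_i^\top x,\qquad e_j=\sum_{i<j}a_ia_i^\top u_i,$$
so that $u_j=\eta(S_j-e_j)$. By (3), $\max_j\|u_j\|_2\le2\eta h(1+\max_j\|u_j\|_2)$. Eventually, therefore, $\|u_j\|_2\le4\eta h$ and $\|e_j\|_2\le8\eta h^2$.

Let $S_j^\perp$ be the component of $S_j$ orthogonal to $x$. For a held-out sample $b$,
$$\frac{\Delta_j}\eta=(b^\top x)(b^\top S_j^\perp)+(b^\top x)^2x^\top S_j-(b^\top x)(b^\top e_j)-\frac{(b^\top u_j)^2}{2\eta}.$$
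Each of the last three terms has expected absolute value $O(h^2/d)$. Consequently
$$d^{3/2}\Delta_j^{(m)}/\eta=s_jW_j^{(m)}+\mathrm{err}_j^{(m)},\qquad \sum_{j,m}\mathbb E|\mathrm{err}_j^{(m)}|=O(M^2/\sqrt d)=o(M).$$
Here $s_j=\sqrt d\|S_j^\perp\|$. The $W_j^{(m)}$ are i.i.d., independent of the $a_i$, and distributed as $d$ times the product of two distinct coordinates of $b$. They are symmetric, with variance tending to one and bounded fourth moment. The main term is the same for all three streams.

Let $\zeta_i=\sqrt d\,a_i^\top x$, and let $a_i^\perp$ be the component of $a_i$ orthogonal to $x$. Then
$$s_j^2=\sum_{i<j}\zeta_i^2(1-\zeta_i^2/d)+2\sum_{i<l<j}\zeta_i\zeta_l\langle a_i^\perp,a_l^\perp\rangle .$$
The summands of the second sum are orthogonal, with second moments at most $1/(d-1)$. Hence $\mathbb E|s_j^2-\sum_{i<j}\zeta_i^2|=O(j/\sqrt d)$.

If $M$ is constant, the $\zeta_i$ converge to independent standard normals, and the $W_j^{(m)}$ converge to products of two independent standard normals. Such products have a symmetric, positive density. The claim follows by continuous mapping.

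If $M\to\infty$, then $\sum_j\mathbb E(s_j-\sqrt j)^2\le\sum_j\mathbb E|s_j^2-j|=o(M^2)$, so we may replace $s_j$ by $\sqrt j$. For the rescaled differences, Lyapunov's central limit theorem gives $N/M\Rightarrow\mathcal N(0,\frac14)$, and Chebyshev's inequality gives $V/M^2\to\frac12$ in probability. The claim holds with $Z\sim\mathcal N(0,\frac12)$.

Apply the claim at $\gamma$ and at $2\gamma$. It gives $p(\gamma)\to\mathbb P(Z>z^\star)$ and $q(2\gamma)\to\mathbb P(Z<-z^\star)$. These limits are equal and positive, so the first inequality eventually holds.

The restart probability has limit at most $1/2$. So eventually, with probability at least $1/4$, there is no restart and the event of Lemma A.1(c) holds for all three streams. If $\gamma\ge8$, every stream has $\eta(\eta-2)\ge\gamma^2/8$. On this event,
$$\ell\ge\frac M2\log\Big(1+\frac{c_0\gamma^2}{8d}\Big)\ge\frac{c_0\gamma^2M}{32d}.$$
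Since $\ell\ge0$ otherwise, the second inequality also holds eventually. This is a contradiction. ∎

To exclude collapse of the learning rate to zero we need a property of quadratic forms. Its proof is a standard single-crossing argument from total positivity [Kar68].

**Lemma B.2.** Let $\lambda_+>\lambda_->0$, and let $\phi$ be the density of $\lambda_+v_1^2-\lambda_-v_2^2$ for a uniform unit vector $v\in\mathbb R^d$. Then $\phi(w)>\phi(-w)$ for $0<w<\lambda_+$. Moreover, $\phi(w)\phi(w')\ge\phi(-w)\phi(-w')$ whenever $w,w'\neq0$ and $w+w'>0$.

*Proof.* The pair $(X,Y)=(\lambda_+v_1^2,\lambda_-v_2^2)$ has density proportional to $(XY)^{-1/2}(1-X/\lambda_+-Y/\lambda_-)_+^n$, where $n=(d-4)/2$. Let $\mu(s)=[s(s+1/\lambda_++1/\lambda_-)]^{-1/2}$ for $s>0$, and $\mu(s)=0$ otherwise. Integrating along $X-Y=\pm w$ gives, up to a common constant,
$$\phi(\pm w)=\int(1-ws)_+^n\,\mu(s-1/\lambda_\pm)\,ds\qquad(w>0).$$
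The first claim follows because $1/\lambda_->1/\lambda_+$.

For the second it suffices to show that $\phi(w)/\phi(-w)$ is nondecreasing on $(0,\lambda_-)$, since $\phi(-w)=0$ for $w\ge\lambda_-$. Let $w_1<w_2<\lambda_-$ and $\rho=\phi(w_1)/\phi(-w_1)>1$. The function $g(s)=\mu(s-1/\lambda_+)-\rho\mu(s-1/\lambda_-)$ is nonnegative for $s\le1/\lambda_-$ and negative afterwards. The function $\psi(s)=[(1-w_2s)_+/(1-w_1s)]^n$ is nonincreasing on $(0,1/w_1)$. Therefore
$$\phi(w_2)-\rho\phi(-w_2)=\int_0^{1/w_1}\psi(s)(1-w_1s)^ng(s)\,ds\ge\psi(1/\lambda_-)\big[\phi(w_1)-\rho\phi(-w_1)\big]=0.\qquad∎$$

**Lemma B.3.** Fix $M\ge2$ and $d>M$. Then $p$ and $q$ are everywhere positive. The ratio $p(\gamma)/q(2\gamma)$ tends to zero as $\gamma\to\infty$, and to a limit greater than one as $\gamma\to0$.

*Proof.* *Positivity.* Fix the $a_i$ outside a null set. For $j\ge2$, choose both held-out samples orthogonal to all the $a_i$, so that $\Delta_j^{(m)}=0$. For $j=1$, choose both equal to a vector $b$. Then
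$$\Delta_1^{(m)}=\eta(a_0^\top x)(a_0^\top b)\big[b^\top x-\tfrac\eta2(a_0^\top x)(a_0^\top b)\big].$$
Taking $b$ nearly orthogonal to $a_0$, but not to $x$, gives this quantity either prescribed sign in all three streams. Then $V=0$ and $N\ne0$. Nearby samples therefore force an increase or a restart, respectively.

*Large $\gamma$.* Almost surely $y_j^\eta/(-\eta)^j$ converges to a nonzero multiple of $a_{j-1}$. The term $j=M-1$ dominates, and all three statistics converge to
$$-\frac{X_1+X_2}{\sqrt2\,|X_1-X_2|},\qquad X_m=\big(a_{M-2}^\top b_{M-1}^{(m)}\big)^2.$$
This limit is negative, and it is below $-z^\star$ with positive probability. So $p\to0$ and $\liminf q>0$.

*Small $\gamma$.* In every stream, $\Delta_j^{(m)}/\eta$ converges to $U_j^{(m)}=(x^\top b_j^{(m)})(S_j^\top b_j^{(m)})$. For $j\ge1$, almost surely $x^\top S_j>0$ and $S_j$ is not parallel to $x$. Given the $a_i$, the variables $U_j^{(m)}$ are thus independent with densities as in Lemma B.2, where $\lambda_\pm=(\|S_j\|\pm x^\top S_j)/2$. Their statistic $Z^0$ has no atom at $\pm z^\star$. Hence $p\to\mathbb P(Z^0>z^\star)$ and $q\to\mathbb P(Z^0<-z^\star)$.

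Condition further on each pair $(U_j^{(1)},U_j^{(2)})$ up to a common sign. This fixes $V$ and each $|U_j^{(1)}+U_j^{(2)}|$. By Lemma B.2 the signs of these sums, which are independent, are each positive with probability at least $1/2$. So $\{Z^0>z^\star\}$ is conditionally at least as likely as $\{Z^0<-z^\star\}$.

With positive probability every pair is close to $\pm(w,w)$ for a small $w>0$. In that case each sign is positive with probability strictly between $1/2$ and $1$. The event $\{Z^0>z^\star\}$ is increasing in the signs, holds when all are positive, and fails when all are negative. The comparison is then strict, and $\mathbb P(Z^0>z^\star)>\mathbb P(Z^0<-z^\star)>0$. ∎

*Proof of Theorem 4.1(a).* By Lemma B.3, $(\gamma_t)$ is irreducible and positive recurrent. Its stationary law satisfies $\pi(2\gamma)/\pi(\gamma)=p(\gamma)/q(2\gamma)$, so its upper tail decays faster than any power of $\gamma$. By Lemma A.1(a) and (2), $\ell$ is integrable in stationarity. The strong law of large numbers for excursions from $\gamma_0$ gives
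$$t^{-1}\log f(x_t)\to\chi:=\sum_\gamma\pi(\gamma)\bar\ell(\gamma)\quad\text{almost surely.}$$

Let $\gamma_*$ be the grid point in $[\Gamma,2\Gamma)$. Since $4/3<\sqrt2$, Lemma B.1 gives $\pi(\gamma)\le\sqrt{\gamma_*/\gamma}\,\pi(\gamma_*)$ for $\gamma\le\gamma_*$. Only grid points below $4$ can contribute negatively to $\chi$, and their square roots sum to less than $7$. Hence, by Lemmas A.1(b) and B.1,
$$\chi\ge\pi(\gamma_*)\frac Md\Big(\frac{c_0\gamma_*^2}{128}-98\sqrt{\gamma_*}\Big).$$
This is positive when $\Gamma$ is a large universal constant. ∎

*Proof of Theorem 4.1(b).* Run the algorithm with $\epsilon=0$, and let $m_t$ be the least value of $|N^2-z^{\star2}V|$ among the three streams in episode $t$. A floor increases $V$ by at most $M\epsilon$. So the runs with and without the floor coincide forever if $z^{\star2}M\epsilon<\inf_tm_t$. The $m_t$ scale as $\|x_0\|^4$. It therefore suffices to prove that $\inf_tm_t>0$ almost surely.

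Fix an episode and a stream. Project $b_1^{(1)}$ onto the plane spanned by $x$ and $a_0$, with polar coordinates $(\varrho,\varphi)$, and condition on everything except $\varphi$. Then $\Delta_1^{(1)}=\alpha_0+\alpha_1\cos(2\varphi+\varphi_0)$, where
$$\alpha_1=\tfrac14\varrho^2\|x-y_1\|\,\|x+y_1\|\ge\tfrac12\varrho^2\eta\|x\|^2\sqrt{\beta_0(1-\beta_0)}.$$
The expression $N^2-z^{\star2}V$ is a quadratic in $\Delta_1^{(1)}$ with leading coefficient $\frac14-\frac12z^{\star2}<-1$. Its modulus is at most $s^2$ only if $\Delta_1^{(1)}$ is within $s$ of one of its two complex roots. Since $\varphi$ is uniform, this has conditional probability $O(\sqrt{s/\alpha_1})$.

The independent variables $\varrho^{-1}$ and $[\beta_0(1-\beta_0)]^{-1/4}$ are integrable. Hence
$$\mathbb P\big(m_t\le s^4\gamma_t^2\|x_t\|^4\big)\le K_d\,s\qquad(s>0),$$
with $K_d$ depending only on $d$. Almost surely, then, every $m_t$ is positive. By Borel–Cantelli, $m_t>t^{-8}\gamma_t^2\|x_t\|^4$ for all large $t$. Positive recurrence gives $\log\gamma_t=o(t)$, and $\|x_t\|$ grows exponentially by part (a). So $m_t\to\infty$. ∎

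## C The lower bound

The proof has three steps.

- **Step 1:** We show that a short episode essentially reveals only $\gamma/\sqrt d$. The comparison is multiplicative, with a very small additive error, so it also covers rare decisions.
- **Step 2:** We turn competitiveness into lower bounds on transition probabilities, and into weights on learning rates that satisfy detailed balance.
- **Step 3:** We compare the weights in two dimensions. Any time spent making fast progress in dimension $d$ corresponds to time spent at unstable learning rates in dimension $D$.

### C.1 Comparing two dimensions

Take $\|x\|=1$ and let $Y_j=[x,\,y_j^{\gamma/2},\,y_j^\gamma,\,y_j^{2\gamma}]\in\mathbb R^{d\times4}$. Run the streams for all $M$ steps, even if the process stops earlier. The *transcript* is the list of $3M$ vectors $\sqrt d\,Y_j^\top v$, for $j<M$ and $v\in\{a_j,b_j^{(1)},b_j^{(2)}\}$. The choices of a unit-free process are the same randomized function of the transcript in every dimension.

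**Lemma C.1.** There is a universal $K_0$ with the following property. Let $s\ge1$, $\theta>0$, $D\ge d\ge K_0M^2s^3$ and $\delta=26Me^{-s/25}$. Let $\mathbb P$ refer to dimension $d$ with learning rate $\theta\sqrt d$, and $\mathbb P'$ to dimension $D$ with learning rate $\theta\sqrt D$.

(a) Every $[0,1]$-valued function $F$ of the transcript satisfies $\mathbb EF\le1.05\,\mathbb E'F+\delta$ and $\mathbb E'F\le1.05\,\mathbb EF+\delta$.

(b) There is a set $\mathcal T$ of transcripts with probability at least $1-\delta$ under both laws. For each stream and step there is a function $\xi_j:\mathcal T\to[0,s]$ such that, on $\mathcal T$, we have $d\beta_j\in[\xi_j/2,2\xi_j]$ under $\mathbb P$ and $D\beta_j\in[\xi_j/2,2\xi_j]$ under $\mathbb P'$.

*Proof.* Let $G_j=Y_j^\top Y_j$, $r_j=\sqrt d\,Y_j^\top a_j$ and $\Lambda=\operatorname{diag}(0,\frac12,1,2)$. Since $Y_{j+1}=Y_j-\theta a_jr_j^\top\Lambda$,
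$$G_j=\hat G_j-\frac\theta{\sqrt d}\sum_{i<j}\big(r_ir_i^\top\Lambda+\Lambda r_ir_i^\top\big),\qquad \hat G_j:=\mathbf 1\mathbf 1^\top+\theta^2\sum_{i<j}\Lambda r_ir_i^\top\Lambda .$$
Both matrices are functions of the transcript before step $j$, and $\hat G_j$ is the same function in both dimensions.

Call a transcript vector $r$ at step $j$ *tame* if $rr^\top\preceq s\hat G_j$. Let $\mathcal T$ be the event that all $3M$ vectors are tame. Suppose that all vectors before step $j$ are tame. Since $\hat G_i\preceq\hat G_j$ for $i<j$, Cauchy–Schwarz gives, for every $w\in\mathbb R^4$,
$$|w^\top(G_j-\hat G_j)w|\le\frac2{\sqrt d}\Big(\sum_{i<j}(w^\top r_i)^2\Big)^{1/2}\Big(\theta^2\sum_{i<j}(w^\top\Lambda r_i)^2\Big)^{1/2}\le\iota\,w^\top\hat G_jw, \tag{4}$$
where $\iota=2\sqrt{Ms/d}$. The same bound holds in dimension $D$. We choose $K_0$ large enough that $s\iota\le1/8$.

By (4), $G_j$ and $\hat G_j$ have the same range, of some dimension $k\le4$. Use coordinates on this range in which $\hat G_j$ is the identity. Then $G_j$ becomes a matrix $\Sigma$ with $\|\Sigma-I\|\le\iota$, and the tame set is the ball of radius $\sqrt s$. Given the past, each vector at step $j$ has the law of $\Sigma^{1/2}\sqrt d\,(v_1,\dots,v_k)$ for a uniform unit vector $v$.

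The spherical tail bound $\mathbb P(dv_1^2>t)\le2e^{-t/2}$ shows that this vector fails to be tame with probability at most $8e^{-s/16}$. Thus $\mathcal T^c$ has probability at most $24Me^{-s/16}$ under either law. For the stream in column $i$, we have $d\beta_j=r_j(i)^2/G_j(i,i)$. By (4), part (b) holds with $\xi_j=r_j(i)^2/\hat G_j(i,i)$.

For (a) we multiply conditional moments of likelihood ratios, as in the composition of Rényi divergences [Mir17]. The vector $\sqrt d\,(v_1,\dots,v_k)$ has density
$$(2\pi)^{-k/2}e^{O(1/d)}\big(1-\|w\|^2/d\big)_+^{(d-k-2)/2}.$$
On the tame set, the conditional density $g$ of a transcript vector is therefore $e^{O(s^2/d)}n_\Sigma$, where $n_\Sigma$ is the $\mathcal N(0,\Sigma)$ density. In dimension $D$ it is $g'=e^{O(s^2/d)}n_{\Sigma'}$, with $\|\Sigma'-I\|\le\iota$.

Let $1+e_i$ be the eigenvalues of $\Sigma'^{-1}\Sigma$, so that $|e_i|\le4\iota$. A Gaussian integral gives
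$$\int n_\Sigma^{1+s}n_{\Sigma'}^{-s}=\prod_{i\le k}(1+e_i)^{-s/2}(1-se_i)^{-1/2}=e^{O(s^2\iota^2)}.$$
Hence $\int_{\rm tame}g\,(g/g')^s\le e^{O(Ms^3/d)}$, uniformly over tame pasts.

Let $L$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$ on $\mathcal T$. Iterating over the $3M$ vectors yields
$$\mathbb E[L^s;\mathcal T]\le e^{O(M^2s^3/d)}\le2$$
for large $K_0$. By Markov's inequality, $\mathbb P(\mathcal T,\,L>1.05)\le2e^{-s/25}$. Together with the bound on $\mathcal T^c$, this proves the first inequality in (a). The second follows by exchanging the two laws. ∎

### C.2 Consequences of competitiveness

**Lemma C.2.** Suppose a unit-free process of length $M$ is $(R,H)$-competitive in dimension $d$, where $R,M,d\le H$. Let $C(\gamma)=\bar\ell(\gamma)+\bar\tau(\gamma)/(Rd)$.

(a) For a universal $K_1$, we have $p(\gamma)\ge[H(\gamma+\gamma^{-1})]^{-K_1}$ when $\gamma\le1/(28R)$. The same bound holds for $q(\gamma)$ when $\gamma\ge4$.

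(b) Let $W$ be a finite interval of a grid $\gamma_02^{\mathbb Z}$ that contains all grid points in $(1/(28R),4)$. There are weights $\pi\ge0$ on $W$, not all zero, such that
$$\pi(\gamma)p(\gamma)=\pi(2\gamma)q(2\gamma)\quad(\gamma,2\gamma\in W),\qquad \sum_{\gamma\in W}\pi(\gamma)C(\gamma)\le0 .$$

*Proof.* Competitiveness says that
$$\mathbb E\sum_{i<t}C(\gamma_i)\le\Omega:=H(\gamma_0+\gamma_0^{-1})^2. \tag{5}$$
By Lemma A.1, $C\ge-M$ everywhere. Outside $(1/(28R),4)$ we have $C\ge\nu:=1/(2Rd)$, and $\nu\le1$.

(a) Start at $\gamma_0=\gamma\le1/(28R)$. The chain rises above $\gamma$ within $t$ episodes with probability at most $tp(\gamma)$. Hence $\Omega\ge\nu t-(M+1)t^2p(\gamma)$. Taking $t=\lceil(\Omega+1)/\nu\rceil$ gives $p(\gamma)\ge1/((M+1)t^2)$, which is a bound of the stated form. The argument for $q$ is the same.

(b) Let $\pi_t(\gamma)$ be the expected fraction of the first $t$ episodes spent at $\gamma$, and let $\pi$ be a subsequential limit on $W$. The numbers of upward and downward crossings of an edge differ by at most one, which gives detailed balance. Dividing (5) by $t$ gives $\sum_W\pi C+\nu(1-\sum_W\pi)\le0$. This proves the inequality and excludes $\pi=0$. ∎

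### C.3 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Put $\omega=\sqrt{d/D}$. We may assume that $R\omega\le1/224$, since otherwise there is nothing to prove. Then $R\le H$. Also $8\omega\le4$, because $R\ge1/6$.

Let *level $k$* mean learning rate $g'_k=8\cdot2^k$ in dimension $D$, and learning rate $g_k=\omega g'_k$ in dimension $d$. The two have the same value $\theta_k=g_k/\sqrt d=g_k'/\sqrt D$. Write $p_k,q_k,\bar\ell_k,\bar\tau_k$ for the quantities at level $k$ in dimension $d$, and add primes in dimension $D$. All levels below lie in
$$W=\{k:\ g'_k\ge1/(28H),\ g_k\le4\}.$$
This interval contains $0$ and has $O(\log H)$ elements. Lemma C.2(b) applies to it in both dimensions and gives weights $\pi$ and $\pi'$.

*Comparison of the weights.* For $k\le0$ we have $g_k\le8\omega\le1/(28R)$, and for $k\ge0$ we have $g_k'\ge4$. All learning rates in $W$ lie between $H^{-O(1)}$ and $H^{O(1)}$. By Lemma C.2(a) there is $u=H^{-O(1)}$ such that $p_k\ge2u$ for $k\le0$ and $q'_k\ge2u$ for $k\ge0$.

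Take $s$ to be a large universal multiple of $\log^2H$, so that
$$\delta=26Me^{-s/25}\le H^{-10}u^{|W|}.$$
For large $K$, Lemma C.1 applies at every level. It gives $p'_k\ge u$ for $k\le0$ and $q_k\ge u$ for $k\ge0$. It also gives $\bar\tau'_k\le1.05\bar\tau_k+M\delta\le2\bar\tau_k$.

Detailed balance now determines each set of weights from its value at level $0$. Normalizing $\pi_0=\pi'_0=1$,
$$\pi_k=\prod_{i=0}^{k-1}\frac{p_i}{q_{i+1}}\quad(k>0),\qquad \pi_k=\prod_{i=k+1}^{0}\frac{q_i}{p_{i-1}}\quad(k<0),$$
and likewise with primes. All denominators are at least $u$.

If one of these products is at least $H^{-4}$, each of its numerators is at least $H^{-4}u^{|W|}\ge100\delta$. By Lemma C.1(a), changing dimension then multiplies each numerator by at least $0.94$ and each denominator by at most $1.06$. In particular,
$$\pi_k\le\max\{2^k\pi'_k,\,H^{-4}\}\quad(k\ge0),\qquad \pi'_k\le\max\{2^{-k}\pi_k,\,H^{-4}\}\quad(k<0). \tag{6}$$

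*Gain in dimension $d$ against loss in dimension $D$.* Fix $k\ge0$. Define $\Phi=\sum_{j<\tau}\xi_j$ for the stream that is kept, and set $\Phi=0$ on a restart or outside $\mathcal T$. Then $0\le\Phi\le Ms$, so $\mathbb E\Phi\le2\mathbb E'\Phi+Ms\delta$.

In dimension $d$ we have $\beta_j\le2\xi_j/d\le1/2$ on $\mathcal T$. There (2) gives $-\ell\le16g_k\Phi/d$. By (2) and Cauchy–Schwarz, the event $\mathcal T^c$ contributes at most $3M\sqrt\delta$ to $-\bar\ell_k$. Since $g_k\le4$ and $s\le d$,
$$-\bar\ell_k\le32g_k\,\mathbb E'\Phi/d+H^{-3}.$$

In dimension $D$, every stream has $\eta(\eta-2)\ge g_k'^2/8$, and $\ell\ge0$. Note that $\theta_k^2\xi_j/16\le s/d\le1$. So on $\mathcal T$, step $j$ raises $\log f$ by at least $\log(1+\theta_k^2\xi_j/16)\ge\theta_k^2\xi_j/32$. Thus $\bar\ell'_k\ge g_k'^2\,\mathbb E'\Phi/(32D)$. Combining the two bounds,
$$-\bar\ell_k\le128\,\omega\,2^{-k}\frac Dd\,\bar\ell'_k+H^{-3}\qquad(k\ge0). \tag{7}$$

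*Conclusion.* Let $T=\sum_k\pi_k\bar\tau_k$, so that $T\ge\sum_k\pi_k\ge1$. In dimension $D$, Lemma C.2(b) implies $\sum_k\pi'_k\bar\ell'_k\le0$. With Lemma A.1(b) and (6), this gives
$$\sum_{k\ge0}\pi'_k\bar\ell'_k\le\frac{112}D\sum_{k<0}2^k\pi'_k\bar\tau'_k\le\frac{112}D\big(2T+MH^{-4}\big)\le\frac{336T}D. \tag{8}$$

In dimension $d$, Lemma C.2(b) says that $T/(Rd)\le-\sum_k\pi_k\bar\ell_k$. We bound this sum in three parts.

- The levels $k<0$ contribute at most $112\,\omega T/d$, by Lemma A.1(b).
- The levels $k\ge0$ with $\pi_k\le H^{-4}$ contribute at most $|W|MH^{-4}\le|W|H^{-3}$.
- The remaining levels satisfy $2^{-k}\pi_k\le\pi'_k$, by (6). By (7) and (8) they contribute at most $128\cdot336\,\omega T/d+H^{-3}T$.

Since $\omega/d\ge1/H$, the total is $O(\omega T/d)$ with a universal constant. Hence $R\ge c/\omega$. ∎

*Proof of Corollary 4.3.* For (a), recall that $R\ge1/6$. Put $H=BD$ and $d=\lceil KM^2\log^6H\rceil$. If $d>D$ or $R>H$, the bound is immediate. Otherwise it follows from Theorem 4.2.

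For (b), put $H=D^k$ and define $d$ in the same way. For large $D$, Theorem 4.2 would give $d^k\ge c\sqrt{D/d}$. This is impossible because $d=O(\log^6D)$. ∎

## D The upper bound

Let $\sigma(\gamma)$ be the probability that an episode of Algorithm 1 passes.

**Lemma D.1.** For every $\sigma_0>0$ there are $z,\kappa>0$ and $c_1\in(0,\frac12]$ such that, for all $M\ge2$ and $6\le d\le D$,
$$\sigma(\gamma)\le\sigma_0\quad(\gamma\ge1),\qquad \sigma(\gamma)\ge0.9\quad\big(\gamma\le\gamma_-:=c_1\min\{1,M/\sqrt D\}\big).$$

*Proof.* Put $\eta=2\gamma$. Given the $a_i$, the signs in the first test are independent. Since $2[f(x,b)-f(y,b)]=b^\top(x-y)\cdot b^\top(x+y)$, their means are $\frac2\pi\arcsin\rho_j$, where
$$\rho_j=\frac{1-\|y_j\|^2}{\|x-y_j\|\,\|x+y_j\|}.$$
For the second test,
$$\frac{b_1^\top y_1}{b_1^\top x}=1-\eta\beta_0-\eta\sqrt{\beta_0(1-\beta_0)}\,Q, \tag{9}$$
where $Q$ is standard Cauchy and independent of $\beta_0$.

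*Large learning rates.* Let $\gamma\ge1$. By (1), every $\rho_j\le0$. Hoeffding's inequality bounds the probability of passing the first test by $e^{-z^2/2}$.

Next, $\mathbb P(d\beta_0(1-\beta_0)<\kappa)\le2\sqrt{2\kappa}$, because $1-\beta_0$ stochastically dominates $\beta_0$. Outside this event, (9) shows that the second test requires $Q$ to lie in one of two intervals of length at most $\sqrt\kappa$. So $\sigma(\gamma)\le e^{-z^2/2}+4\sqrt\kappa$. Choose $z$ and $\kappa$ to make this at most $\sigma_0$.

*Small learning rates, long episodes.* Let $\gamma\le1/2$ and $M\ge K_2\sqrt d$, where $K_2$ is large. Then $\|y_j\|\le1$, every $\rho_j\ge0$, and (1) gives
$$1-\|y_j\|^2\ge\tfrac12\min\Big\{1,\eta\sum_{i<j}\beta_i\Big\}.$$
By Chebyshev's inequality, $\sum_{i<M/2}\beta_i\ge M/(4d)$ with probability at least $0.99$. By (3) and Markov's inequality, with probability at least $0.98$, all but $M/8$ indices $j$ satisfy
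$$\|x-y_j\|\le20\eta\big(\sqrt{M/d}+M/d\big).$$

On both events, using also $\|x\pm y_j\|\le2$, at least $M/4$ indices $j\ge M/2$ have $\rho_j\ge\min\{1,\sqrt{M/d}\}/640$. The conditional mean of the sum of signs is then at least a universal multiple of $\sqrt M\min\{\sqrt M,M/\sqrt d\}$. For large $K_2$ this exceeds $(z+3)\sqrt M$. Hoeffding's inequality gives $\sigma(\gamma)\ge0.97-e^{-9/2}>0.9$.

*Small learning rates, short episodes.* Let $M<K_2\sqrt d$ and $\gamma\le\gamma_-$, so that $\eta\le2c_1K_2\sqrt{d/D}$. By (9), the left side of the second test is at most
$$2c_1K_2\sqrt{d\beta_0}\,(1+|Q|)/\sqrt D.$$
Since $\mathbb E[d\beta_0]=1$, this is at most $\kappa/\sqrt D$ with probability at least $0.9$ when $c_1$ is small. ∎

*Proof of Theorem 4.4.* As in [SBC25a], we use a drift function. Let $A=c_0/50$, and apply Lemma D.1 with $\sigma_0<1/4$ so small that $14\sqrt{\sigma_0}\le3A/16$. Put $J(\gamma)=(d/M)\bar\ell(\gamma)$ and $V_1(\gamma)=A(\gamma+\gamma^2)$. The expected change of $V_1$ in one episode is
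$$\mathcal DV_1=A\big[\gamma(\sigma-\tfrac12)+\tfrac14\gamma^2(9\sigma-3)\big].$$
We claim that $J+\mathcal DV_1\le-A\gamma/4$ for every $\gamma$. There are three cases.

- Let $\gamma\le1$ and $\sigma<1/4$. Then $J\le0$ and $\mathcal DV_1\le-A\gamma/4$.
- Let $\gamma\le1$ and $\sigma\ge1/4$. With probability at least $1/10$, the process stays and the event of Lemma A.1(c) holds for the middle stream. Then $-\ell\ge c_0\gamma M/(2d)$. As $\ell\le0$ always, $J\le-c_0\gamma/20=-2.5A\gamma$. Meanwhile $\mathcal DV_1\le2A\gamma$.
- Let $\gamma>1$, so that $\sigma\le\sigma_0$. On a failure $\ell=0$. On a pass, $\ell$ is at most $4\gamma^2$ times the sum of the $\beta_j$ over the two upper streams. Cauchy–Schwarz gives $J\le8\sqrt3\,\gamma^2\sqrt{\sigma_0}\le3A\gamma^2/16$. Meanwhile $\mathcal DV_1\le-A\gamma/4-3A\gamma^2/16$.

Now let $V_2(\gamma)=(A\gamma_-/16)\max\{0,\log_2(\gamma_-/\gamma)\}$. Always $\mathcal DV_2\le A\gamma_-/16$. For $\gamma\le\gamma_-/2$ we have $\sigma\ge0.9$, and so $\mathcal DV_2\le-0.35A\gamma_-/16$. Treating $\gamma\le\gamma_-/2$ and $\gamma>\gamma_-/2$ separately, we obtain
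$$J+\mathcal D(V_1+V_2)\le-A\gamma_-/50\qquad\text{for all }\gamma>0 .$$
Sum this over $t$ episodes. Since $n_t=Mt$ and $0\le V_1+V_2\le(\gamma+\gamma^{-1})^2$,
$$\mathbb E\log\frac{f(x_t)}{f(x_0)}\le-\frac{A\gamma_-}{50}\cdot\frac{n_t}d+\frac Md(\gamma_0+\gamma_0^{-1})^2 .$$
This proves the theorem with $K=50/(Ac_1)$. ∎
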